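# Heat-Kernel Memory Allocation (HMA): A Tight Read–Accuracy Tradeoff for Smooth Embedding Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Semantic memory sharing compresses an embedding table by letting similar tokens use the same parameters. We ask how close it can come to the best possible compression, and how many lookups per token this takes. Similarity is given by an arbitrary graph with nonnegative weights. The error of a table is its frequency-weighted squared error, divided by its Dirichlet energy on that graph. With $k$ parameters per coordinate, the best worst-case error of any continuous encoding is $1/\lambda_{k+1}$, where $\lambda_{k+1}>0$ is a Laplacian eigenvalue. The standard method attaining it reads all $k$ parameters.

We prove that, for every such graph and every $t$, there are $t$ hash functions into $O(k)$ rows for which adding the $t$ retrieved rows has error $O(1+\log k/\log 2t)/\lambda_{k+1}$. The bound holds for all tables at once and does not depend on the number of tokens. On certain Jaccard graphs it is tight, even for arbitrary linear decoders with $t$ reads per entry and $\mathrm{poly}(k)$ memory. Thus $k^{\Omega(1)}$ reads are sufficient, and in the worst case necessary, to come within a constant factor of $1/\lambda_{k+1}$. The hash functions depend on the graph, and their storage is not counted as memory.

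## 1 Introduction

Recommendation models keep a learned vector for each categorical token, and these tables hold most of their parameters. Desai et al. [1] proposed to shrink the tables through *semantically constrained memory allocation* (SCMA), in which two tokens overlap in memory in proportion to their similarity. They gave a randomized solution by locality sensitive hashing, called LMA, and showed that a randomly filled memory then approximately reproduces the given similarities. This leaves open how well a *trained* memory can fit the desired table, and whether the same memory could be spent much better.

**Memory and bandwidth:** Two resources matter: the number of parameters, and the number read in each lookup. A low-rank factorization uses parameters efficiently but reads all of them. Row sharing reads a single row. Compositional embeddings [3, 4] lie in between, combining a few rows per token. We want to know what each additional read is worth.

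**The price of few reads:** We answer this for tables that vary slowly across similar tokens. Compare $O(k)$ shared rows with $k$ unrestricted parameters per coordinate. With $t$ reads, the worst-case loss in squared error is, up to constants,

$$\Gamma(k,t)=1+\frac{\log k}{\log (2t)}.$$

The loss is logarithmic for one read and falls to $O(1/\epsilon)$ for $k^\epsilon$ reads. Plain sums of rows achieve it on every graph. On the worst graphs, neither real coefficients nor polynomially more memory improve its order. In spectral terms, the low-frequency eigenspace of every graph has a sparse substitute of comparable dimension, with no assumption on degrees, geometry or eigenvalue gaps.

Section 2 defines the problem and Section 3 recalls three tools. Section 4 gives the allocation and the theorems. Section 5 returns to recommendation models, and Section 6 covers related work. Full proofs are in the appendices.

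## 2 Read-Constrained Memory Allocation for Embeddings

Let $S$ be a set of $n$ tokens with frequencies $\mu(v)>0$ and similarities $w(u,v)=w(v,u)\ge0$. For a map $F$ from $S$ to a Euclidean space, define its norm and its *roughness* by

$$\|F\|^2=\sum_v\mu(v)|F(v)|^2,\qquad \mathcal R(F)=\sum_{\{u,v\}}w(u,v)|F(u)-F(v)|^2 .$$

Inner products of functions on $S$ are weighted by $\mu$. The Laplacian

$$Lf(v)=\frac1{\mu(v)}\sum_u w(u,v)\,(f(v)-f(u))$$

is self-adjoint, and $\mathcal R(f)=\langle f,Lf\rangle$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenfunctions $\psi_j$.

Throughout, $1\le k<n$ and $\lambda:=\lambda_{k+1}>0$. Let $\Pi$ project onto $U=\mathrm{span}(\psi_1,\dots,\psi_k)$, so that

$$\|F-\Pi F\|^2\le\mathcal R(F)/\lambda. \tag{1}$$

Constants hidden by $O(\cdot)$ are absolute.

**Definition 1 (Allocation).** A *$t$-read allocation with $m$ rows* is a list of functions $h_1,\dots,h_t:S\to\{1,\dots,m\}$. A memory $\mathcal M\in\mathbb R^{m\times d}$ is decoded as

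$$\mathbf E[v]=\mathcal M[h_1(v)]+\dots+\mathcal M[h_t(v)].$$

For $t=1$ this is an allocation function in the sense of [1], with $md$ memory cells.

**Definition 2 (Error).** The *error* of a storage scheme is the infimum of all $\gamma$ such that every table $\mathbf E^*:S\to\mathbb R^d$ has a memory state whose decoded table satisfies $\|\mathbf E^*-\mathbf E\|^2\le\gamma\,\mathcal R(\mathbf E^*)$.

The allocation is chosen from $\mu$ and $w$ alone, and only the memory depends on $\mathbf E^*$. The columns of $\mathcal M$ are fitted separately, so it suffices to analyze allocations with $d=1$.

**Thought experiment:** Suppose reads were free. We could store the first $k$ eigenfunction coefficients of each column, and (1) gives error $1/\lambda$. A classical argument [6] shows that this is the right benchmark.

**Proposition 1.** *Suppose a scheme has fewer than $(k+1)d$ real parameters, chosen as a continuous function of $\mathbf E^*$. Then its error is at least $1/\lambda$, whatever its decoder.*

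*Proof.* Consider the unit sphere of tables with columns in $\mathrm{span}(\psi_1,\dots,\psi_{k+1})$. By the Borsuk–Ulam theorem, some pair $\pm\mathbf E^*$ on it receives the same parameters. One of the two is at distance at least $1$ from the decoded table, and both have roughness at most $\lambda$. ∎

## 3 Sharing and Smoothing Schemes

### 3.1 Soft Partitions

A *soft partition* is a list of functions $p_i:S\to[0,1]$ with $\sum_ip_i=1$ and masses $\mu_i=\langle p_i,1\rangle>0$. Put $c_i(f)=\langle p_i,f\rangle/\mu_i$ and $Pf=\sum_ic_i(f)p_i$. Then

$$\langle f,Pf\rangle=\sum_i\frac{\langle p_i,f\rangle^2}{\mu_i},\qquad \langle f,(I-P)f\rangle=\sum_{i,v}\mu(v)p_i(v)\,(f(v)-c_i(f))^2. \tag{2}$$

In particular $0\preceq P\preceq I$.

### 3.2 The Heat Kernel

The operator $H_s=e^{-sL}$ is the transition matrix of a random walk run for time $s$. It is self-adjoint, has nonnegative entries and fixes constants. For a soft partition $p$, the numbers $(H_sp_i)(v)$ therefore form a probability distribution over the parts. The eigenfunction expansion gives

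$$\langle f,(I-H_s)f\rangle\le s\mathcal R(f),\quad \mathcal R((I-H_s)f)\le\mathcal R(f),\quad \mathcal R(H_sf)\le\frac{\|f\|^2}{2es}. \tag{3}$$

### 3.3 Subset Selection

We use the dual-set sparsification lemma of [7], with the standard basis as its second set. It says the following. Let $b_1,\dots,b_N\in\mathbb R^D$ satisfy $\sum_i b_ib_i^\top=I$, and let $D<r\le N$. One can compute in polynomial time weights $0\le s_i\le(1+\sqrt{N/r})^2$, at most $r$ of them nonzero, with $\sum_i s_ib_ib_i^\top\succeq(1-\sqrt{D/r})^2I$.

Take $r=4k$ and change basis. For any $N\ge4k$ vectors in dimension at most $k$, we get a set $J$ of at most $4k$ indices with

$$\sum_{i\in J}b_ib_i^\top\succeq\frac{k}{4N}\sum_{i=1}^Nb_ib_i^\top. \tag{4}$$

## 4 Heat-Kernel Memory Allocation (HMA)

HMA uses two blocks of rows, each indexed by a soft partition. To choose a read, a token runs the random walk and then picks a part at the token where the walk ends. The first block stores local averages, and the second stores a correction. The random choices are then fixed once and for all, and $O(k)$ exceptional tokens receive private rows.

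**Theorem 1 (HMA achieves the tradeoff).** *There is an absolute constant $C$ with the following property. For all $(S,\mu,w)$, all $k$ with $\lambda_{k+1}>0$ and all $t\ge1$, there is a $t$-read allocation with at most $Ck$ rows and error at most*

$$C\,\Gamma(k,t)/\lambda_{k+1}.$$

**Proof sketch:** The first block leaves a residual of squared norm $O(\log(2k)/\lambda)\,\mathcal R(f)$. The walk ensures that this residual has roughness $O(\mathcal R(f))$. The second block stores a *deconvolved* residual, amplified so that the walk returns it to its correct size. Recovering frequencies up to order $\lambda/\Gamma(k,t)$ takes an amplification of only a small power of $t$. Averaging the reads then suppresses the resulting variance. See Appendix C.

**Interpretation:** With $k^\epsilon$ reads and $O(k)$ rows, a sum of shared rows is within $O(1/\epsilon)$ of every scheme in Proposition 1, including those with nonlinear decoders. This comparison holds separately for each graph and each frequency distribution.

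For the converse, call a scheme *$t$-read linear* if each table entry is a fixed linear combination of at most $t$ memory cells. The cells and the real coefficients may depend arbitrarily on the entry.

**Theorem 2 (The tradeoff is tight).** *For every $\alpha\ge1$ there is $c_\alpha>0$ such that the following holds. For all $k,t\ge1$ there is a dataset with $(2k)^{O(\alpha t)}$ equally frequent tokens whose Jaccard graph is connected and on which every $t$-read linear scheme with at most $(2k)^\alpha$ cells has error at least*

$$c_\alpha\,\Gamma(k,t)/\lambda_{k+1}.$$

*The same holds for $t$-read allocations with at most $(2k)^\alpha$ rows, for every $d$.*

**Proof sketch:** The graph is a hypercube of dimension about $\alpha t\log(2k)$. There are too few sets of $t$ cells to recover its linear functions. Yet these functions are smoother than $\psi_{k+1}$ by a factor of order $\Gamma(k,t)$. See Appendix D.

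**Interpretation:** A loss bounded by a constant on all graphs requires $t=k^{\Omega(1)}$. No bound on the coefficients or on the stored values is assumed.

### 4.1 The Two Partitions

Let $U_\omega$ be the span of the eigenfunctions with eigenvalue at most $\omega$. For $0<\delta\le1/2$, set

$$a=\left\lceil\frac{\ln(32k)}{\ln(1/\delta)}\right\rceil,\qquad \omega=\frac{\lambda}{48a}. \tag{5}$$

**Theorem 3 (Existence of the partitions).** *Suppose the graph is connected.*

*(a) There is a soft partition $p$ with $O(k)$ parts such that $\langle f,(I-P)f\rangle\le\beta\,\mathcal R(f)$ for all $f\in U$, where $\beta=C_1\log(2k)/\lambda$.*

*(b) For every $0<\delta\le1/2$, there is a soft partition $p'$ with at most $4k+1$ parts such that $\langle y,P'y\rangle\ge\eta\|y\|^2$ for all $y\in U_\omega$, where $\eta=c_0\delta^{10}$.*

*Here $C_1>0$ and $0<c_0\le1$ are absolute constants.*

**Proof sketch:** A smooth vector-valued table cannot be spread over many more than $k$ nearly orthogonal directions, even after a nonlinear feature map. This gives good centers for one table (Appendix A). A matrix potential turns such centers into one partition for all tables (Appendix B).

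**Interpretation:** Part (a) approximates very smooth functions well. Part (b) retains only a small fraction of each function, but it does so over a frequency band that widens as $\delta$ decreases. Additional reads pay for amplifying that fraction, which is the source of the gain $\log t$.

## 5 HMA for Recommendation Systems

**Similarity structure:** One may take $w$ to be the Jaccard similarity used in [1], co-occurrence counts, or any other symmetric nonnegative affinity. The guarantee is informative when the desired table is smooth for that choice. It also controls inner products. By Cauchy–Schwarz, the Gram matrices of $\mathbf E^*$ and $\mathbf E$ differ in $L^2(\mu\times\mu)$ by at most $\|\mathbf E^*-\mathbf E\|(\|\mathbf E^*\|+\|\mathbf E\|)$.

**Forward pass:** A lookup adds $t$ contiguous rows. It needs no eigenvectors and no token-specific weights.

**Memory comparison:** There are $O(kd)$ trainable parameters. Written out explicitly, the allocation also takes $O(t\log 2k)$ bits per token. By comparison, a full table takes $d$ real numbers per token, and an explicit eigenbasis takes $k$.

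**Computing the allocation:** On a connected graph the construction uses $\mathrm{poly}(n,t)$ operations, if real arithmetic, eigendecomposition, elementary functions and one-variable root finding are exact. The iteration counts appear in the proofs. We do not analyze numerical precision.

## 6 Related Work

**Hashed and compositional tables:** The hashing trick [2] shares parameters without using similarity. Hash embeddings [4] and complementary partitions [3] combine several lookups. LMA [1] and learned collisions [5] adapt the sharing to the data. These works do not compare their error with the benchmark of Proposition 1.

**Step functions on graphs:** Kwok et al. [8, Lemma 3.1] approximate one nonnegative function by a step function with $2k+1$ steps and squared error $O(\mathcal R(f)/\lambda_k)$. The steps depend on the function, so they do not define an allocation. Oveis Gharan and Trevisan [9] partition a graph into fewer than $k$ pieces of inner conductance $\Omega(\lambda_k/k^2)$, for the normalized Laplacian. Random spanning forests [10] give partitions whose averaging operator has mean $q(q+L)^{-1}$. Their expected number of parts is $\sum_jq/(q+\lambda_j)$, which involves the whole spectrum and can grow with $n$.

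**Localized bases:** For elliptic operators on Euclidean domains, localized bases can match the approximation rate of eigenfunctions [11, 12]. Those constructions use the geometry of the domain. Our first block is a form of smoothed aggregation [13].

**Borrowed techniques:** Comparing a spread-out embedding with the first $k$ eigenfunctions follows the approach of higher-order Cheeger inequalities [14]. Arora, Barak and Steurer [15] use a related exchange between polynomial size and walk length. The radii in Lemma 2(a) adapt those of Mettu and Plaxton [16]. The potential in Lemma 3 is the barrier of [17] in the regularized form of [18]; for local search with such potentials, see [19]. Replacing an expectation by a few samples is Maurey's method [20].

**Comparison with HMA:** The one-read bound is only the starting point of Theorem 1. The contribution here is its dependence on $t$ for arbitrary graphs, together with the matching lower bound. We know of no earlier result giving this tradeoff.

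## 7 Conclusion

For smooth tables, restricting each token to $t$ reads from $O(k)$ rows costs a factor $\Theta(1+\log k/\log 2t)$ in the worst case, relative to $k$ unrestricted parameters per coordinate. The results concern representation. They do not address training, the constants are far too large to guide practice, and we report no experiments. It remains open whether the allocation can have a short description, and whether Theorem 2 holds for large $t$ with only $\mathrm{poly}(k)$ tokens.

## Appendix A. Centers for One Table

Assume the graph is connected. Fix a map $F$ from $S$ to a Euclidean space, and write $\Delta(u,v)=|F(u)-F(v)|$. The *cost* of a finite set of centers $Z$ is $\sum_v\mu(v)\min_{z\in Z}|F(v)-z|^2$.

**Lemma 1.** *Let $r:S\to[0,\infty)$, and let $\kappa$ be a positive semidefinite kernel with unit diagonal. Suppose that for all $u,v$,*

$$|r_u-r_v|\le\Delta(u,v),\qquad r_ur_v(1-\kappa(u,v))\le\Delta(u,v)^2.$$

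*Put $\nu(v)=\mu(v)r_v^2$ and $\Lambda=\nu(S)$. Let $b\ge1$ be an integer, let $A\subseteq S$, and suppose $\sum_{v\in A}\nu(v)|\kappa(u,v)|^b\le\theta$ for all $u\in A$, where $\theta\ge0$. Then*

$$\nu(A)^2\le2\Lambda\big(k\theta+3b\,\mathcal R(F)/\lambda\big).$$

*Proof.* By the Schur product theorem there are vectors $G(v)$ with $G(u)\cdot G(v)=r_ur_v\kappa(u,v)^b$. On $[-1,1]$ we have $1-x^b\le b(1-x)$. Hence

$$|G(u)-G(v)|^2=(r_u-r_v)^2+2r_ur_v(1-\kappa(u,v)^b)\le3b\,\Delta(u,v)^2,$$

and $\mathcal R(G)\le3b\mathcal R(F)$.

For a unit function $\psi$, use $2|\psi(u)\psi(v)|r_ur_v\le\psi(u)^2r_v^2+\psi(v)^2r_u^2$ to get

$$\Big|\sum_{v\in A}\mu(v)\psi(v)G(v)\Big|^2\le\sum_{u\in A}\mu(u)\psi(u)^2\sum_{v\in A}\nu(v)|\kappa(u,v)|^b\le\theta.$$

Summing over $\psi_1,\dots,\psi_k$ gives $\|\Pi(1_AG)\|^2\le k\theta$. By (1),

$$\nu(A)=\langle\Pi(1_AG),G\rangle+\langle1_AG,G-\Pi G\rangle\le\sqrt{k\theta\Lambda}+\sqrt{3b\Lambda\mathcal R(F)/\lambda}.$$

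Squaring proves the claim. ∎

**Lemma 2.** *(a) There are at most $48k$ centers of cost $O(\log(2k)/\lambda)\,\mathcal R(F)$.*

*(b) Let $\delta,a,\omega$ be as in (5). If $\mathcal R(F)\le\omega\|F\|^2$, there are at most $65k$ centers of cost at most $(1-\delta^2/2)\|F\|^2$.*

*Proof of (a).* If $\mathcal R(F)=0$, then $F$ is constant and one center suffices. Otherwise let $b=O(\log 2k)$ be the least integer with $(4/5)^{b/2}\le1/(4k)$, and put $\tau=b\mathcal R(F)/(k\lambda)$. Define $r_u>0$ by

$$\sum_v\mu(v)\,(r_u-\Delta(u,v))_+^2=\tau. \tag{6}$$

If $r_u>r_v+\Delta(u,v)$, the triangle inequality would make the sum for $u$ larger than the sum for $v$. So $|r_u-r_v|\le\Delta(u,v)$.

Writing $\Delta=\Delta(u,v)$, set

$$\kappa(u,v)=\frac{2r_ur_v}{r_u^2+r_v^2+\Delta^2}=2r_ur_v\int_0^\infty e^{-xr_u^2}e^{-xr_v^2}e^{-x\Delta^2}\,dx.$$

This kernel is positive semidefinite because Gaussian kernels are. Also

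$$1-\kappa(u,v)=\frac{(r_u-r_v)^2+\Delta^2}{r_u^2+r_v^2+\Delta^2}\le\frac{\Delta^2}{r_ur_v},$$

so Lemma 1 applies.

The AM–GM inequality gives $\kappa(u,v)\le r_u/\sqrt{r_u^2+\Delta^2}$. Thus $\kappa^b\le1/(4k)$ when $\Delta>r_u/2$. When $\Delta\le r_u/2$, we have $r_v\le3r_u/2\le3(r_u-\Delta)$. By (6), we may therefore take $A=S$ and $\theta=9\tau+\Lambda/(4k)$. Lemma 1 gives $\Lambda\le18k\tau+\Lambda/2+6k\tau$, so $\Lambda\le48k\tau$.

Scan the tokens in increasing order of $r_v$. Select $v$ if $\Delta(u,v)\ge2r_v$ for every previously selected $u$. Use the values of $F$ at the selected tokens as centers. Each $F(v)$ is within $2r_v$ of a center, so the cost is at most $4\Lambda\le192b\mathcal R(F)/\lambda$.

The balls $\{v:\Delta(u,v)<r_u\}$ around selected tokens are disjoint. Since $r_v\ge r_u-\Delta(u,v)$, equation (6) shows that each has $\nu$-mass at least $\tau$. So there are at most $48k$ of them.

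*Proof of (b).* Put $r_v=|F(v)|$, so that $\Lambda=\|F\|^2$. For nonzero $F(u)$ and $F(v)$, set

$$\kappa(u,v)=\frac{2F(u)\cdot F(v)}{r_u^2+r_v^2}.$$

If $F(u)=0$, set $\kappa(u,u)=1$ and let all other entries in its row and column be zero. The integral representation used above shows that $\kappa$ is positive semidefinite. For nonzero vectors, $1-\kappa=\Delta^2/(r_u^2+r_v^2)$. So Lemma 1 applies.

Start with $A=S$ and $Z=\{0\}$. While some $u\in A$ satisfies

$$\nu\{v\in A:|\kappa(u,v)|\ge\delta\}>\Lambda/(32k),$$

remove this set from $A$ and add $\pm\delta F(u)$ to $Z$. There are at most $32k$ rounds, so $|Z|\le65k$. A removed token $v$ has a center at squared distance

$$r_v^2-\delta|\kappa(u,v)|(r_u^2+r_v^2)+\delta^2r_u^2\le(1-\delta^2)r_v^2.$$

At the end, apply Lemma 1 with $b=a$. Since $\delta^a\le1/(32k)$, we may take $\theta=\Lambda/(16k)$. Also $3a\mathcal R(F)/\lambda\le\Lambda/16$. Hence $\nu(A)\le\Lambda/2$. Sending the tokens of $A$ to the center $0$ gives total cost at most $\Lambda-\delta^2\Lambda/2$. ∎

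## Appendix B. Existence of the Partitions

For matrices, $\|X\|$ is the operator norm and $W\bullet X=\operatorname{tr}(WX)$. Write $|x|_W^2=x^\top Wx$. Fix $0<\epsilon\le1/10$. For symmetric $K\times K$ matrices, define

$$\Psi(X)=\frac\epsilon K\operatorname{tr}X+\min_{\rho>\lambda_{\max}(X)}\Big\{\rho+\frac{\epsilon^2}K\operatorname{tr}(\rho I-X)^{-1}\Big\}.$$

This function is monotone in the semidefinite order, and $\Psi(0)=2\epsilon$. At the minimizing $\rho$, put

$$Y=(\rho I-X)^{-1},\qquad W=W(X)=\frac{\epsilon I+\epsilon^2Y^2}K.$$

Finally, let $\sigma=\epsilon^3/(2K)$.

**Lemma 3.** *We have $\operatorname{tr}W=1+\epsilon$. If $X\succeq0$, then*

$$\|X\|\le\Psi(X)\le W\bullet X+2\epsilon. \tag{7}$$

*If $B_+,B_-\succeq0$ and $W\bullet B_\pm\le\sigma$, then*

$$\Psi(X+B_+-B_-)\le\Psi(X)+(1+\epsilon)\,W\bullet B_+-(1-\epsilon)\,W\bullet B_-. \tag{8}$$

*Proof.* Stationarity in $\rho$ gives $\epsilon^2\operatorname{tr}Y^2=K$, and hence the value of $\operatorname{tr}W$. The first inequality in (7) is immediate. Substituting $X=\rho I-Y^{-1}$ gives $\Psi(X)=W\bullet X+(2\epsilon^2/K)\operatorname{tr}Y$. By Cauchy–Schwarz, $\operatorname{tr}Y\le K/\epsilon$, which proves the second.

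Next, $W\succeq\epsilon^2(I+Y^2)/K\succeq2\epsilon^2Y/K$. So the matrices $B'_\pm=Y^{1/2}B_\pm Y^{1/2}$ have norm at most $\epsilon/4$. Operator convexity of the inverse gives

$$(I-B'_++B'_-)^{-1}\preceq\tfrac12(I-2B'_+)^{-1}+\tfrac12(I+2B'_-)^{-1}\preceq I+(1+\epsilon)B'_+-(1-\epsilon)B'_-.$$

Multiply by $Y^{1/2}$ on both sides and take traces. Using the same $\rho$ in the definition of $\Psi(X+B_+-B_-)$ yields (8). ∎

Given points $x_v\in\mathbb R^K$ and a soft partition $p$, let $c_i=\sum_v\mu(v)p_i(v)x_v/\mu_i$ and

$$\Sigma(p)=\sum_{i,v}\mu(v)p_i(v)(x_v-c_i)(x_v-c_i)^\top.$$

Replacing the centroids $c_i$ by other points can only increase this matrix in the semidefinite order.

**Lemma 4.** *Let $\gamma>0$. Suppose that for every positive definite $W$ there is a set $Z$ of at most $K$ points with*

$$\sum_v\mu(v)\min_{z\in Z}|x_v-z|_W^2\le\gamma\operatorname{tr}W.$$

*Then some soft partition with at most $145K/\epsilon^4$ parts has $\|\Sigma(p)\|\le(1+8\epsilon)\gamma$.*

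*Proof.* Rescale so that $\gamma=1$, and let $\tau=\epsilon\sigma/2$. Consider the objective $\Psi(\Sigma(p))+\tau N$, where $N$ is the number of parts. Start from the partition into singletons. Apply the two moves below as long as one lowers the objective by at least $\tau/2$, discarding parts of zero mass. The objective starts at $2\epsilon+\tau n$ and never falls below $2\epsilon$, so there are at most $2n$ moves.

At each step, let $W=W(\Sigma(p))$ and take the set $Z$ supplied by the hypothesis. We analyze the final partition.

*Opening a part.* For $z\in Z$, let $S_z$ be the set of tokens whose nearest point of $Z$ in $|\cdot|_W$ is $z$, with ties broken arbitrarily. Put

$$B_z^-=\sum_{v\in S_z}\sum_i\mu(v)p_i(v)(x_v-c_i)(x_v-c_i)^\top,\qquad B_z^+=\sum_{v\in S_z}\mu(v)(x_v-z)(x_v-z)^\top,$$

and $\ell_z^\pm=W\bullet B_z^\pm$.

Suppose $\ell_z^-\ge\sigma$ and $\ell_z^-\ge(1+4\epsilon)\ell_z^+$. Move the fraction $\phi=\sigma/\ell_z^-$ of every token in $S_z$ into a new part. The new matrix is at most $\Sigma(p)+\phi B_z^+-\phi B_z^-$. By (8), $\Psi$ changes by at most

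$$\Big(\frac{1+\epsilon}{1+4\epsilon}-(1-\epsilon)\Big)\sigma\le-\epsilon\sigma=-2\tau.$$

This would lower the objective by at least $\tau$. So in the final partition, $\ell_z^-\le\sigma+(1+4\epsilon)\ell_z^+$ for every $z$. Summing gives

$$W\bullet\Sigma(p)\le K\sigma+(1+4\epsilon)(1+\epsilon)\le1+6\epsilon.$$

By (7), $\|\Sigma(p)\|\le1+8\epsilon$.

*Merging two parts.* The triangle inequality gives

$$\sum_i\mu_i\min_{z\in Z}|c_i-z|_W^2\le2\,W\bullet\Sigma(p)+2(1+\epsilon)\le6.$$

Suppose $N>K$. Pairing centroids that have the same nearest point of $Z$ gives at least $(N-K)/2$ disjoint pairs. Some pair $i,j$, with common nearest point $z$, satisfies

$$\mu_i|c_i-z|_W^2+\mu_j|c_j-z|_W^2\le12/(N-K).$$

Merging these parts adds to $\Sigma(p)$ the matrix

$$B=\mu_i(c_i-c)(c_i-c)^\top+\mu_j(c_j-c)(c_j-c)^\top,$$

where $c$ is the merged centroid. The centroid minimizes the weighted squared distance, so $W\bullet B\le12/(N-K)$.

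If $N-K\ge36/\tau$, then (8) shows that $\Psi$ increases by less than $\tau/2$. The objective would fall by more than $\tau/2$. Hence $N\le K+36/\tau\le145K/\epsilon^4$. ∎

**Proof of Theorem 3(a).** Let $x_v=(\psi_j(v)/\sqrt{\lambda_j})_{j=2}^k$, padded with zeros to dimension $K=48k$. The map $F(v)=W^{1/2}x_v$ has $\mathcal R(F)\le\operatorname{tr}W$. So Lemma 2(a) supplies the hypothesis of Lemma 4 with $\gamma=O(\log(2k)/\lambda)$. Apply that lemma with $\epsilon=1/10$.

Every $f\in U$ can be written as $f(v)=\mathrm{const}+y\cdot x_v$ with $|y|^2=\mathcal R(f)$. By (2), $\langle f,(I-P)f\rangle=y^\top\Sigma(p)y$, which proves the claim.

**Proof of Theorem 3(b).** Since $\omega<\lambda$, the space $U_\omega$ has dimension at most $k$. Let $x_v=(\psi_j(v))_{\lambda_j\le\omega}$, padded to dimension $K=65k$. Now $F(v)=W^{1/2}x_v$ satisfies $\|F\|^2\le\operatorname{tr}W$ and $\mathcal R(F)\le\omega\|F\|^2$. Lemma 2(b) supplies the hypothesis of Lemma 4 with $\gamma=1-\delta^2/2$.

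Take $\epsilon=\delta^2/32$. We obtain a soft partition with $N=O(k\delta^{-8})$ parts and $\|\Sigma\|\le1-\delta^2/4$. Let $\Pi_\omega$ project onto $U_\omega$, and put $b_i=\Pi_\omega p_i/\sqrt{\mu_i}$. By (2),

$$\sum_i\langle b_i,y\rangle^2\ge\frac{\delta^2}4\|y\|^2\qquad(y\in U_\omega).$$

If $N\le4k$, we are done. Otherwise keep the at most $4k$ parts selected by (4), and merge all the others into one. The selected parts alone contribute at least $k\delta^2\|y\|^2/(16N)\ge c_0\delta^{10}\|y\|^2$. ∎

## Appendix C. HMA Achieves the Tradeoff

The next lemma fixes the random reads for all tables at once.

**Lemma 5.** *Let $\gamma>0$, and let $\xi_v\in\mathbb R^k$ be finitely supported random vectors with $\sum_v\mu(v)\,\mathbb E\,\xi_v\xi_v^\top\preceq\gamma I$. One can declare $O(k)$ tokens exceptional and choose an outcome of $\xi_v$ for every other token so that, summing over the latter,*

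$$X=\sum_v\mu(v)\xi_v\xi_v^\top\preceq2\gamma I.$$

*Proof.* Rescale so that $\gamma=1$. Use Lemma 3 with $K=k$ and $\epsilon=1/10$, and let $\tau=\sigma/2$. The objective is $\Psi(X)$ plus $\tau$ times the number of exceptional tokens. With $W=W(X)$, put $e_v=\mu(v)\mathbb E|\xi_v|_W^2$. Then $\sum_ve_v\le1.1$.

Start with all tokens exceptional. A move either makes one token exceptional or assigns it an outcome with $\mu(v)|\xi_v|_W^2\le e_v$. For each token it suffices to try one such outcome. Stop when no move lowers the objective by more than $\tau/(10n)$. This takes at most $10n^2$ moves.

For a nonexceptional token, let $\ell_v=\mu(v)|\xi_v|_W^2$ at its final outcome. If $\ell_v>\sigma$, making it exceptional would lower $\Psi$ by at least $0.9\sigma$, by (8) and monotonicity. This would lower the objective by at least $0.8\tau$. So $\ell_v\le\sigma$.

Next, $0.9\ell_v\le1.1e_v+\tau/(10n)$. This is trivial if $e_v\ge\ell_v$. Otherwise it follows by applying (8) to a change of outcome. Summing gives $W\bullet X\le1.4$, so $\|X\|\le2$ by (7).

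Finally, every exceptional token has $e_v>\tau/2$. Otherwise assigning it an outcome would lower the objective by at least $0.45\tau$. There are therefore at most $2.2/\tau=O(k)$ exceptional tokens. ∎

**Proof of Theorem 1.** First assume the graph is connected, and let $f\in U$. All stored values below are linear in $f$, and the distributions of the reads do not depend on $f$.

*Step 1: the first block.* Take $p$ and $\beta$ from Theorem 3(a). Token $v$ draws a part $i$ with probability $(H_\beta p_i)(v)$ and obtains $c_i(f)$. The mean of this read is $(H_\beta Pf)(v)$.

The draw consists of a walk from $v$ to some $u$, followed by a choice of $i$ with probability $p_i(u)$. Split $f(v)-c_i(f)$ at $f(u)$. Since the walk preserves $\mu$, equations (2) and (3) give

$$\sum_v\mu(v)\,\mathbb E\,(f(v)-c_i(f))^2\le4\langle f,(I-H_\beta)f\rangle+2\langle f,(I-P)f\rangle\le6\beta\mathcal R(f). \tag{9}$$

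Consider the residual

$$g=f-H_\beta Pf=(I-H_\beta)f+H_\beta(I-P)f.$$

Jensen's inequality and (9) bound its norm. To bound its roughness, use (3) together with $\|(I-P)f\|^2\le\langle f,(I-P)f\rangle\le\beta\mathcal R(f)$. We obtain

$$\|g\|^2\le6\beta\mathcal R(f),\qquad\mathcal R(g)\le(2+1/e)\mathcal R(f)\le3\mathcal R(f). \tag{10}$$

If $t<2^{40}$, make all $t$ reads in this block and store $c_i(f)/t$ in row $i$. By (9), the expected squared error is at most $6\beta\mathcal R(f)=O(\Gamma(k,t)/\lambda)\mathcal R(f)$. In this case go directly to Step 4.

*Step 2: the second block.* Now let $t\ge2^{40}$. Apply Theorem 3(b) with $\delta=t^{-1/40}$, so that $\eta=c_0t^{-1/4}$. Choose $s$ with $e^{-s\omega}=\eta^2$.

Let $g_0$ be the projection of $g$ onto $U_{\omega/2}$, and put $y=e^{sL}g_0$. Then

$$\|g-g_0\|^2\le2\mathcal R(g)/\omega,\qquad\|y\|^2\le e^{s\omega}\|g\|^2=\eta^{-2}\|g\|^2.$$

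The operator $Q=\Pi_\omega P'$ on $U_\omega$ satisfies $Q\succeq\eta I$. Let $y'=Q^{-1}y$, and let $M_i=\langle p'_i,y'\rangle/\mu'_i$ be its average over part $i$ of $p'$. Put $q=\sum_iM_ip'_i=P'y'$. Then $\Pi_\omega q=y$, and

$$\|q\|^2\le\sum_i\mu'_iM_i^2=\langle y,Q^{-1}y\rangle\le\eta^{-3}\|g\|^2. \tag{11}$$

Token $v$ draws part $i$ with probability $(H_sp'_i)(v)$ and obtains $M_i$. As a function of $v$, the mean of this read is

$$H_sq=g_0+H_s(I-\Pi_\omega)q.$$

The last term has squared norm at most $e^{-2s\omega}\|q\|^2\le\eta\|g\|^2$. Therefore

$$\|g-H_sq\|^2\le4\mathcal R(g)/\omega+2\eta\|g\|^2. \tag{12}$$

Because $H_s$ preserves $\mu$, the $\mu$-weighted second moment of one read equals $\sum_i\mu'_iM_i^2$, which is bounded in (11).

*Step 3: averaging.* Each token makes $t_1=\lceil t/2\rceil$ reads in the first block and $t_2=\lfloor t/2\rfloor$ in the second, all independently. The rows store $c_i(f)/t_1$ and $M_i/t_2$. Let $\hat f(v)$ be the sum of the retrieved rows. Then $f-\mathbb E\hat f=g-H_sq$. Adding the squared bias and the variances, and using (9)–(12), gives

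$$\mathbb E\|f-\hat f\|^2\le\Big(\frac{12}\omega+12\eta\beta+\frac{6\beta}{t_1}+\frac{6\beta}{\eta^3t_2}\Big)\mathcal R(f)=O\Big(\frac a\lambda+\frac\beta{t^{1/4}}\Big)\mathcal R(f).$$

By (5), $a\le1+40\ln(32k)/\ln t=O(\Gamma(k,t))$. Also $\beta t^{-1/4}=O(\Gamma(k,t)/\lambda)$.

*Step 4: fixing the reads.* For every $t$, we now have

$$\mathbb E\|f-\hat f\|^2\le\gamma\,\mathcal R(f)\qquad(f\in U),\qquad\gamma=O(\Gamma(k,t)/\lambda).$$

Write $f=\mathrm{const}+\sum_{j=2}^kz_j\psi_j/\sqrt{\lambda_j}$, so that $\mathcal R(f)=|z|^2$. For each outcome of the reads of $v$, the error $f(v)-\hat f(v)$ is linear in $f$. It vanishes on constants, since then $c_i(f)=f$ and $g=0$. So it equals $\xi_v\cdot z$ for a vector $\xi_v$ determined by those reads.

After padding by one zero coordinate, these vectors satisfy the hypothesis of Lemma 5. Fix the reads as in that lemma. (The outcomes it needs can be found by conditional expectations, one read at a time.) Each exceptional token instead reads, $t$ times, a private row storing $f(v)/t$.

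The resulting allocation has $O(k)$ rows and satisfies $\|f-\hat f\|^2\le2\gamma\mathcal R(f)$ for all $f\in U$. For a general $f$, encode $\Pi f$. Since $\mathcal R(\Pi f)\le\mathcal R(f)$, inequality (1) bounds the error by $4\gamma+2/\lambda=O(\Gamma(k,t)/\lambda)$.

*Disconnected graphs.* Add a number $\varepsilon>0$ to every weight. This connects the graph and does not decrease $\lambda_{k+1}$. There are finitely many $t$-read allocations with at most $Ck$ rows, so one of them works along a sequence $\varepsilon\to0$. For each $f$, its least-squares error under that allocation is fixed, while the perturbed roughness tends to $\mathcal R(f)$. The bound passes to the limit. ∎

## Appendix D. The Tradeoff Is Tight

**Proof of Theorem 2.** Put $m=\lfloor(2k)^\alpha\rfloor$ and $D=\lceil16t\ln(2m)\rceil$. Let $S=\{-1,1\}^D$. The dataset has one sample for each edge of this cube, containing the two endpoints.

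All tokens are equally frequent. Adjacent tokens have Jaccard similarity $1/(2D-1)$, and all other distinct pairs have similarity zero. Rescaling $\mu$ or $w$ does not change the product of the error and $\lambda_{k+1}$. So take $\mu=2^{-D}$, with weight $2^{-D-1}$ on each edge. The eigenvalues are then $j=0,\dots,D$, with multiplicities $\binom Dj$. Each coordinate function $\chi_i(v)=v_i$ has roughness $1$.

*Every scheme has error at least $1/4$.* By considering tables with one nonzero column, we may assume that $d=1$ and that there are $m$ cells. For each $i$, choose any memory state to represent $\chi_i$. Collect the $D$ values of cell $j$ into a vector $z_j\in\mathbb R^D$. The $D$ decoded values at token $v$ form a vector in the span of at most $t$ of the $z_j$.

Let $T$ project onto one such span. Let $v$ be uniform on the cube, and let $\zeta$ be a standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$,

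$$\mathbb E_v\,e^{|Tv|^2/4}=\mathbb E_\zeta\mathbb E_v\,e^{(T\zeta)\cdot v/\sqrt2}\le\mathbb E_\zeta\,e^{|T\zeta|^2/4}\le2^{t/2}.$$

There are at most $m^t$ spans to consider. So the probability that one of them has $|Tv|^2\ge D/2$ is at most $(2m)^te^{-D/8}\le1/2$.

At least half of the tokens are thus at squared distance at least $D/2$ from every span. The squared errors of $\chi_1,\dots,\chi_D$ sum to at least $D/4$, and one of them is at least $1/4$.

*The benchmark is small.* Since $2^D>k$, the eigenvalue $j=\lambda_{k+1}$ exists, and $j\ge1$. Put $x=\ln(k+1)/(2D)\le1$. Then

$$k+1\le\sum_{i\le j}\binom Di\le x^{-j}(1+x)^D\le x^{-j}\sqrt{k+1}.$$

Also $D\le34\alpha t\ln(2k)$ and $\ln(2k)\le2\ln(k+1)$, so $1/x\le136\alpha t$. It follows that

$$\lambda_{k+1}\ge\max\Big\{1,\frac{\ln(k+1)}{2\ln(136\alpha t)}\Big\}\ge4c_\alpha\,\Gamma(k,t)$$

for a suitable $c_\alpha>0$. The error is therefore at least $1/4\ge c_\alpha\Gamma(k,t)/\lambda_{k+1}$. The number of tokens is $2^D=(2k)^{O(\alpha t)}$. ∎
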